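# Computation of the Generalized $F$ Distribution with a Parameter-Free Relative Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *cdf*, the upper tail and the *pdf* of the generalized $F$ distribution are each approximated by a sum of $N$ positive terms. For $N\ge30$ the relative error is at most $6N^{3/2}e^{-\pi\sqrt{N/3}}$, whatever the weights, their number, the degrees of freedom and the argument. The same bound holds for both tails of every Gaussian quadratic form, including indefinite and noncentral forms. When real degrees of freedom, including zero, are admitted, no positive rule of the same type improves the order $\sqrt N$ in the exponent. Joint outliers and the misspecified $T^2$ statistic serve as applications.

## 1. Introduction

Let $T=\alpha_1\chi^2_{m_1}+\cdots+\alpha_r\chi^2_{m_r}$ and $V=\chi^2_\nu$, where the chi-square variables are independent, $\alpha_1>\cdots>\alpha_r>0$, and all degrees of freedom are at least 1. With $|m|=m_1+\cdots+m_r$, the variable
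$$W=\frac{T/|m|}{V/\nu}$$
has the *generalized $F$ distribution*. Its *cdf* is written $H_W$.

Dunkl and Ramirez (1999) expressed $H_W$ as a Lauricella function $F_D^{(r)}$, expanded it in a series, and bounded the absolute truncation error. The number of terms that their series needs is unbounded over the family (Section 5.3), and an absolute bound says little about a small $p$-value.

We replace that series by one whose *relative* error is bounded independently of every parameter. The main result is Theorem 3. For example, 61 terms always give relative error $10^{-4}$, and 346 terms always give $10^{-12}$. Theorem 1 gives the exact expression behind the series, Theorem 2 shows how to compute its terms, and Theorem 4 is a lower bound of the same order.

## 2. The Distribution of $W$ as a Contour Integral

Mixture series for quadratic forms go back to Robbins and Pitman (1949) and Ruben (1962), and they slow down as the weights spread out. The Fourier methods of Imhof (1961) and Davies (1980) control absolute error. Saddlepoint approximations (Kuonen (1999), Butler and Paolella (2008)) behave well in the tails, but their accuracy is fixed. Canonne, De and Servedio (2020) obtain relative error $\varepsilon$ at a cost polynomial in $1/\varepsilon$. Newer methods are given by Kume, Sei and Wood (2023) and Das (2024). The surveys of Ahmed et al. (2026a, 2026b) compare methods in current use, and the first reports a region of failure for each.

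The closest work to ours is that of Rice (1980) and Helstrom (1983), who integrated numerically along paths through the saddlepoint, and of Boyarchenko and Levendorskiĭ (2018), who combined a sinh substitution with the trapezoidal rule. In the last method, the step and the number of terms are chosen from the distribution at hand. We also use the path of steepest descent and the trapezoidal rule. The new point is a parametrization of the path for which one step and one number of terms serve all distributions. We know of no published relative error bound of this kind.

### 2.1 The Inversion Integrals

Consider, more generally,
$$Q=\sum_{j=1}^n\lambda_j\chi^2_{d_j}(\delta_j)+\sigma X,\qquad n\ge1,\tag{1}$$
with independent summands, $X$ standard normal, and nonzero weights $\lambda_1>\cdots>\lambda_n$. The degrees of freedom $d_j$ and noncentralities $\delta_j$ are nonnegative real numbers, with $d_j+\delta_j>0$ and $d_1\ge1$. (For $d_j=0$ see Siegel (1979).) Up to an additive constant, every quadratic polynomial in a Gaussian vector is either normal or of this form, and so is its negative.

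Fix $x$ with $P[Q>x]>0$ and put
$$\varphi(s)=-\log s-xs+\frac{\sigma^2s^2}{2}+\sum_{j=1}^n\left(-\frac{d_j}{2}\log(1-2\lambda_js)+\frac{\delta_j\lambda_js}{1-2\lambda_js}\right).\tag{2}$$
The domain is $0<s<1/(2\lambda_1)$, or $s>0$ if $\lambda_1<0$. Since $e^{\varphi(s)}=s^{-1}Ee^{s(Q-x)}$, Laplace inversion shows that $\Lambda=P[Q>x]$ satisfies
$$\Lambda=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}e^{\varphi(s)}\,ds\tag{3}$$
for each $c$ in the domain. For $y>0$ and $\theta=|m|y/\nu$, this covers both
$$1-H_W(y)=P[T-\theta V>0]\quad\text{and}\quad H_W(y)=P[\theta V-T>0].$$

For the *pdf*, differentiate $H_W(y)=P[T\le\theta V]$ and use the fact that $v$ times the $\chi^2_\nu$ density at $v$ is $\nu$ times the $\chi^2_{\nu+2}$ density. It follows that $H_W'(y)$ is $|m|$ times the density of $T-\theta\chi^2_{\nu+2}$ at zero. Thus Equation 3 also holds for $\Lambda=H_W'(y)$, with
$$\varphi(s)=\log|m|-\Big(\frac\nu2+1\Big)\log(1+2\theta s)-\sum_{i=1}^r\frac{m_i}{2}\log(1-2\alpha_is),\qquad -\frac1{2\theta}<s<\frac1{2\alpha_1}.\tag{4}$$

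### 2.2 Centering at the Saddlepoint

In both cases $\varphi$ is strictly convex and tends to $+\infty$ at the ends of its domain. At an infinite end this follows from $P[Q>x]>0$. Let $c$ be the minimum point, and set
$$R=e^{\varphi(c)},\qquad f(z)=\varphi(c+z)-\varphi(c).$$
Since $f'(0)=0$, we have, with principal logarithms,
$$f(z)=\frac{\sigma^2z^2}{2}+\sum_j\left(-\mu_j\log(1-b_jz)-\mu_jb_jz+\frac{\kappa_jb_j^2z^2}{1-b_jz}\right).\tag{5}$$
For Equation 2 the constants are $b_0=-1/c$, $\mu_0=1$, $\kappa_0=0$ and
$$b_j=\frac{2\lambda_j}{1-2\lambda_jc}>b_0,\qquad\mu_j=\frac{d_j}2,\qquad\kappa_j=\frac{\delta_j}{2(1-2\lambda_jc)}\qquad(1\le j\le n).$$

Call a function of the form (5) *admissible* if:

- the $b_j$ are distinct nonzero reals, $\mu_j,\kappa_j\ge0$, $\mu_j+\kappa_j>0$, and $\mu=\sum\mu_j\ge3/2$;
- the smallest $b_j$ is negative and has $\mu_j\ge1$;
- the largest $b_j$, if it is positive, has $\mu_j\ge1/2$.

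Equations 2 and 4 both give admissible functions, and
$$\Lambda=R\,I(f),\qquad I(f)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{f(z)}\,dz.$$
From now on $f$ is any admissible function.

Let $\mathbb H$ be the open upper half-plane and $J$ the real interval on which every $1-b_jz$ is positive. For some real $\ell$,
$$f(z)=\tfrac12\sigma^2z^2+\ell z-\mu\log|z|+O(1)\qquad(z\to\infty,\ z\in\mathbb H).\tag{6}$$
The identity $-\log(1-bz)-bz=b^2z^2\int_0^1u(1-ubz)^{-1}du$ gives
$$f(z)=z^2\int\frac{d\rho(b)}{1-bz}$$
for a nonzero finite positive measure $\rho$ on the convex hull of $0$ and the $b_j$. Hence $f''(0)>0$ and $f>0$ on $J\setminus\{0\}$. Also $\operatorname{Im}(f(z)/z)>0$ on $\mathbb H$, so that
$$f(z)\notin[0,\infty)\qquad(z\in\mathbb H).\tag{7}$$
This positivity is the defining property of the Rogers functions studied by Kwaśnicki (2019), up to a rotation of the variable.

## 3. Exact Expressions for the *cdf* and *pdf*

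The idea of mapping one cumulant function onto a non-Gaussian model appears in Wood, Booth and Butler (1993). Inverses of logarithms of gamma-like functions are treated as self-maps of $\mathbb H$ by Pedersen (2013). Here two fixed models will serve for every admissible $f$.

### 3.1 The Inverse of $f$

Put $S=\{\omega:-\pi<\operatorname{Im}\omega<\pi/2\}\setminus[0,\infty)$.

**Lemma 1.** *For each $\omega\in S$ the equation $f(z)=\omega$ has exactly one solution $f^{-1}(\omega)$ in $\mathbb H$, and $f^{-1}$ is holomorphic on $S$. If $\omega\to\omega_0\in[0,\infty)$, then $f^{-1}(\omega)$ stays bounded, and its limit points are points of $J$ at which $f=\omega_0$.*

**Proof.** Suppose that $z_k\in\mathbb H$ and $f(z_k)\to\omega_0$, where $-\pi<\operatorname{Im}\omega_0<\pi/2$. We have $|f|\to\infty$ at each point $1/b_j$ and, by Equation 6, at infinity. So $(z_k)$ is bounded, and no $1/b_j$ is a limit point.

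At any other real point $z$ to the right of $J$, the boundary value of $\operatorname{Im}f$ is $\pi\sum_{0<1/b_j<z}\mu_j\ge\pi/2$. To the left of $J$ it is likewise at most $-\pi$. Every limit point therefore lies in $\mathbb H$ or in $J$. By Equation 7, it lies in $J$ exactly when $\omega_0\in[0,\infty)$.

It follows that $f$ is a proper holomorphic map from $\{z\in\mathbb H:f(z)\in S\}$ to the connected set $S$. So it takes every value in $S$ the same number of times, counted with multiplicity. As $\omega\to0$ all solutions tend to $0$. Since $f''(0)>0$, for small $\omega<0$ there are exactly two solutions near $0$. They are simple, nonreal and conjugate. The number is therefore one. ∎

### 3.2 The Path of Steepest Descent

For $t>0$ define
$$z(t)=f^{-1}(-\log\cosh t),\qquad Y(t)=\operatorname{Im}z(t)>0.\tag{8}$$
In other words, $s=c+z(t)$ is the solution in $\mathbb H$ of $\varphi(s)=\log(R/\cosh t)$.

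We use the following form of Nevanlinna's representation (Donoghue (1974, Chapter II)). Suppose that $Z:\mathbb H\to\mathbb H$ is holomorphic and continues analytically, with real values, across an interval $(A,B)$ with $A<0<B$. If $Z(0)=0$, then
$$Z(v)=\int\frac{v}{1-\beta v}\,d\rho_Z(\beta)\tag{9}$$
for a finite positive measure $\rho_Z$ on $[1/A,1/B]$.

The two models are
$$f_0(v)=-\log(1+v)-\tfrac12\log(1-2v),\qquad f_1(v)=-\tfrac12\log(1-v^2).$$
The first is admissible and has $-\pi<\operatorname{Im}f_0<\pi/2$ on $\mathbb H$, so it maps $\mathbb H$ into $S$ by Equation 7. The second maps $\mathbb H$ conformally onto the part of $S$ where $|\operatorname{Im}\omega|<\pi/2$. They are nonnegative on $(-1,\frac12)$ and $(-1,1)$ respectively.

By Lemma 1 and the reflection principle, $Z_0=f^{-1}\circ f_0$ and $Z_1=f^{-1}\circ f_1$ continue across these intervals with real values and vanish at $0$. So both satisfy Equation 9. Call their measures $\rho_0$ and $\rho_1$.

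**Lemma 2.** *For $t>0$,*
$$Y(t)=\int_{[-1,1]}\frac{\sinh t}{1+\beta^2\sinh^2t}\,d\rho_1(\beta),\tag{10}$$
*and $|z(t)|=O(e^{2t/3})$. The function $G(t)=Y(t)/\sinh(2t/3)$ satisfies*
$$G(t')\le\tfrac43\,G(t)\qquad(0<t\le t').\tag{11}$$

**Proof.** Since $f_1(i\sinh t)=-\log\cosh t$, we have $z(t)=Z_1(i\sinh t)$. This gives Equation 10.

Next put $q=\sinh^2(t/3)$ and
$$\zeta=\zeta(t)=\cosh\frac{2t+\pi i}{3}-\frac12=q+\frac{i\sqrt3}{2}\sinh\frac{2t}{3}.\tag{12}$$
The triple-angle formula gives $(1+\zeta)^2(1-2\zeta)=\cosh^2t$. By continuity from $t=0$, we get $f_0(\zeta)=-\log\cosh t$. Hence $z(t)=Z_0(\zeta)$, and
$$G(t)=\frac{\sqrt3}{2}\int\frac{d\rho_0(\beta)}{D_\beta(q)},\qquad D_\beta(q)=|1-\beta\zeta|^2=1+\beta(3\beta-2)q+4\beta^2q^2.$$
The function $D_\beta$ is convex with $D_\beta(0)=1$. It is nondecreasing on $q\ge0$ unless $0<\beta<2/3$, and in that case its minimum is $1-(2-3\beta)^2/16$. Thus $D_\beta\ge3/4$, which gives $|z(t)|=O(|\zeta|)=O(e^{2t/3})$.

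Now let $q'\ge q$. If $D_\beta(q)\le1$, then $D_\beta(q')\ge\frac34\ge\frac34D_\beta(q)$. If $D_\beta(q)>1$, then $D_\beta(q')\ge D_\beta(q)$ by convexity. Equation 11 follows. ∎

**Theorem 1.** *For every admissible $f$,*
$$I(f)=\frac1\pi\int_0^\infty Y(t)\,\frac{\sinh t}{\cosh^2t}\,dt.\tag{13}$$

**Proof.** We first show that $|z(t)|\to\infty$. Near a point $p=1/b_j>0$, write $\vartheta=-\arg(p-z)\in(0,\pi)$. Then
$$\operatorname{Im}f(z)=C_j+\mu_j\vartheta+\frac{\kappa_jp\operatorname{Im}z}{|p-z|^2}+O(\operatorname{Im}z)$$
with a constant $C_j\ge0$. Since $\vartheta\ge\operatorname{Im}z/|p-z|$, we have $\operatorname{Im}f>0$ on a small half-disc about $p$. In the same way $\operatorname{Im}f<0$ on a half-disc about each negative $1/b_j$. The path avoids these half-discs, because $f$ is real on it. Outside them $f$ is bounded on bounded sets, while $f(z(t))\to-\infty$. So $\varrho=|z(t)|\to\infty$.

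Join $i\varrho$ to $z(t)$ by an arc of the circle $|z|=\varrho$ in $\mathbb H$. By Equation 6, $\operatorname{Re}f$ on this arc is within $O(1)$ of a convex function of $\operatorname{Re}z$. Hence $|e^f|$ on the arc is at most a constant times its larger value at the two ends. At $i\varrho$ this value is $O(\varrho^{-3/2})$ because $\mu\ge3/2$. At $z(t)$ it is $1/\cosh t$, which is $O(\varrho^{-3/2})$ by Lemma 2. The integral over the arc thus tends to zero.

By conjugate symmetry and Cauchy's theorem,
$$I(f)=\frac1\pi\operatorname{Im}\int_0^{i\infty}e^{f(z)}dz=\frac1\pi\int_0^\infty\frac{Y'(t)}{\cosh t}\,dt.$$
Integrate by parts. The boundary terms vanish by Lemma 2. ∎

As a check, take the upper tail of $F(2,2)$ at $y=1$. Then $R=3\sqrt3$ and $Y(t)=\frac12\sinh(t/3)$, and Equation 13 gives $\Lambda=\frac12$.

### 3.3 Calculation of the Points $z(t)$

The continuation of $Z_1$ is injective on the plane cut along $(-\infty,-1]$ and $[1,\infty)$. Indeed, it maps each half-plane injectively into itself and is strictly increasing on $(-1,1)$. Consequently $z(t)=Z_1(i\sinh t)$ is univalent in the strip $|\operatorname{Im}t|<\pi/2$. For $\operatorname{Re}t>0$ we have $z(t)\in\mathbb H$ and
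$$t=\operatorname{arcosh}e^{-f(z(t))},\qquad z'(t)=-\frac{\tanh t}{f'(z(t))}.$$
At the origin, $z(0)=0$ and $z'(0)=i/\sqrt{f''(0)}$. Newton's method in the variable $t$ is therefore the explicit recursion
$$z_{k+1}=z_k+(t-t_k)z'(t_k),\qquad t_{k+1}=\operatorname{arcosh}e^{-f(z_{k+1})}.\tag{14}$$
We analyze it by means of univalence, an idea due to Smale (1981).

**Theorem 2.** *Let $t>0$, $|t_0-t|\le\min(t,\pi/12)$ and $z_0=z(t_0)$. For every admissible $f$, Equation 14 gives $z_k=z(t_k)$ with*
$$|t_k-t|\le\frac\pi9\Big(\frac34\Big)^{2^k}.$$
*If $|t_k-t|\le\eta<d=\min(t,\pi/2)$, then $|\operatorname{Im}z_k/Y(t)-1|\le2\eta/(d-\eta)$.*

**Proof.** The function
$$\psi(u)=\frac{z(t+\pi u/2)-z(t)}{(\pi/2)z'(t)}=u+\sum_{j\ge2}a_ju^j$$
is univalent in the unit disc. So $|a_j|\le j$ (de Branges (1985)). By Koebe's theorems (Duren (1983, Chapter 2)), the image of $\psi$ contains the disc of radius $1/4$ about $0$, and $|\psi(u)|\ge|u|/(1+|u|)^2$.

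Suppose that $z_k=z(t+\pi u_k/2)$ with $|u_k|\le1/6$. Then $z_{k+1}$ corresponds to the value $\psi(u_k)-u_k\psi'(u_k)$, whose modulus is at most
$$\sum_{j\ge2}j(j-1)|u_k|^j=\frac{2|u_k|^2}{(1-|u_k|)^3}\le3.456\,|u_k|^2\le0.096<\frac8{81}.$$
This value is therefore $\psi(u_{k+1})$ for some $|u_{k+1}|<1/8$, and
$$|u_{k+1}|\le\tfrac{81}{64}\cdot3.456\,|u_k|^2\le\tfrac92|u_k|^2\le\tfrac34|u_k|.$$
In particular $t+\pi u_{k+1}/2$ has positive real part, so it equals $t_{k+1}$. Induction gives $\frac92|u_k|\le(3/4)^{2^k}$.

The last assertion is Harnack's inequality for $\operatorname{Im}z$ on the disc of radius $d$ about $t$. ∎

Thus the points $z(h),z(2h),\dots$ can be found in turn, starting from $z(0)=0$. Each serves as the starting value for the next when $h\le1/4$. For larger $h$, intermediate points are inserted.

## 4. Relative Error Bounds

Write
$$I_{h,N}=\frac h\pi\sum_{k=1}^NY(kh)\frac{\sinh kh}{\cosh^2kh},\qquad\widehat\Lambda=R\,I_{h,N},\qquad E(h)=\frac{820}{h^3}\,e^{-\pi^2/h}.\tag{15}$$
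Note that $E(h)<0.05$ for $0<h\le1$.

### 4.1 The Discretization Error

**Lemma 3.** *If $0<h\le1$, then $|I_{h,\infty}/I(f)-1|\le E(h)$.*

**Proof.** By Equation 10, the integrand in Equation 13 is the $\rho_1$-mixture of the functions
$$g_\beta(t)=\frac{\tanh^2t}{1+\beta^2\sinh^2t}.$$
The integral is finite, so $\rho_1(\{0\})=0$. By positivity it suffices to bound the relative error for each $g_\beta$ with $0<|\beta|\le1$, and by continuity we may assume $|\beta|<1$.

Put $|\beta|=1/\cosh\gamma$ with $\gamma>0$. Then
$$g_\beta(t)=\coth^2\gamma\left(\frac{2\cosh^2\gamma}{\cosh2t+\cosh2\gamma}-\frac1{\cosh^2t}\right).$$
The standard transform
$$\int_{-\infty}^\infty\frac{e^{i\xi t}\,dt}{\cosh2t+\cosh2\gamma}=\frac{\pi\sin\gamma\xi}{\sinh2\gamma\,\sinh(\pi\xi/2)}$$
and its limit at $\gamma=0$ give
$$\widehat g_\beta(\xi)=\pi\coth^3\gamma\;\frac{\sin\gamma\xi-\xi\tanh\gamma}{\sinh(\pi\xi/2)},\qquad\widehat g_\beta(0)=2\coth^3\gamma\,(\gamma-\tanh\gamma).$$
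Now
$$\sin\gamma\xi-\xi\tanh\gamma=\xi\int_0^\gamma\Big(\tanh^2u-2\sin^2\frac{u\xi}2\Big)du,$$
and
$$0\le\frac{2\sin^2(u\xi/2)}{\tanh^2u}=2\sin^2\frac{u\xi}{2}\Big(1+\frac1{\sinh^2u}\Big)\le2+\frac{\xi^2}2.$$
Since $\int_0^\gamma\tanh^2u\,du=\gamma-\tanh\gamma$, we obtain a bound that is free of $\gamma$:
$$\frac{|\widehat g_\beta(\xi)|}{\widehat g_\beta(0)}\le\frac{\pi\xi(1+\xi^2/2)}{2\sinh(\pi\xi/2)}\qquad(\xi>0).$$

The function $g_\beta$ is an even Schwartz function with $g_\beta(0)=0$. Poisson summation, with $\xi_j=2\pi j/h$, yields
$$\left|\frac{h\sum_{k\ge1}g_\beta(kh)}{\int_0^\infty g_\beta}-1\right|\le\pi\sum_{j\ge1}\frac{\xi_j(1+\xi_j^2/2)}{\sinh(\pi\xi_j/2)}.$$
For $h\le1$ we have $1+\xi_j^2/2\le1.051\,\xi_j^2/2$ and
$$\sum_{j\ge1}\frac{j^3}{2\sinh(j\pi^2/h)}\le1.001\,e^{-\pi^2/h}.$$
Finally, $8\pi^4(1.051)(1.001)<820$. ∎

### 4.2 The Local and Global Truncation Errors

Let $\tau=Nh$. The integrand in Equation 13 equals $G(t)K(t)$, where
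$$K(t)=\frac{\sinh(2t/3)\sinh t}{\cosh^2t}\le e^{-t/3},\qquad\int_0^\infty K(t)\,dt=\frac23\int_0^\infty\frac{\cosh(2t/3)}{\cosh t}\,dt=\frac{2\pi}3.$$
Put $G^*=\sup_{t\ge\tau}G(t)$. By Equation 11, $G^*\le\frac43G(t)$ for every $0<t\le\tau$. Therefore
$$0\le I_{h,\infty}-I_{h,N}\le\frac3\pi G^*e^{-\tau/3}\le\frac4\pi G(\tau)e^{-\tau/3}=:e^*_N.\tag{16}$$
The local bound $e_N^*$ is available from the last term computed. In the other direction,
$$I(f)\ge\frac{3G^*}{4\pi}\int_0^\tau K(t)\,dt\ge\frac{3G^*}{4\pi}\Big(\frac{2\pi}3-3e^{-\tau/3}\Big).\tag{17}$$

**Theorem 3.** *Let $\Lambda$ be $H_W(y)$, $1-H_W(y)$ or $H_W'(y)$ for any generalized $F$ distribution and any $y>0$. Or let $\Lambda=P[Q>x]>0$ for any $Q$ of the form (1). If $0<h\le1$, then*
$$\frac{\widehat\Lambda}{1+E(h)}\le\Lambda\le\frac{\widehat\Lambda+Re_N^*}{1-E(h)}.\tag{18}$$
*If also $Nh\ge12$, then*
$$-E(h)-2e^{-Nh/3}\le\frac{\widehat\Lambda}{\Lambda}-1\le E(h).\tag{19}$$
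*In particular, for $N\ge30$ and $h=\pi\sqrt{3/N}$,*
$$\left|\frac{\widehat\Lambda}{\Lambda}-1\right|\le6N^{3/2}e^{-\pi\sqrt{N/3}}.\tag{20}$$

**Proof.** Equation 18 combines Lemma 3 with Equation 16. For $\tau\ge12$, Equations 16 and 17 give
$$\frac{I_{h,\infty}-I_{h,N}}{I(f)}\le\frac{4e^{-\tau/3}}{2\pi/3-3e^{-4}}\le2e^{-\tau/3},$$
and Equation 19 follows from Lemma 3. With the stated choice of $h$ we have $h\le1$, $Nh\ge12$ and $\pi^2/h=Nh/3=\pi\sqrt{N/3}$. Also $820h^{-3}+2\le5.1N^{3/2}+2\le6N^{3/2}$. ∎

Relative error $\varepsilon$ is thus reached with $N=(3/\pi^2+o(1))\log^2(1/\varepsilon)$ terms. By Theorem 2, each term takes $O(\log\log(1/\varepsilon))$ Newton steps. Once the zero $c$ of the increasing rational function $\varphi'$ is known, the total cost is
$$O\big(n\log^2(1/\varepsilon)\log\log(1/\varepsilon)\big)$$
arithmetic operations and evaluations of elementary functions. Here $n=r+1$ for $W$, and the implied constant is absolute.

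### 4.3 A Lower Bound for the Number of Terms

One might hope that other levels and weights in Equation 15 would give a geometric rate. They do not.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that fixed numbers $t_1,\dots,t_N>0$ and $A_1,\dots,A_N\ge0$ satisfy*
$$\Big|\sum_{k=1}^NA_kY(t_k)-I(f)\Big|\le\varepsilon\,I(f)$$
*for every $f$ arising from Equation 2. Then $\varepsilon\ge e^{-C\sqrt N}$.*

**Proof.** All implied constants below are absolute, and we may assume that $\varepsilon$ is smaller than a suitable absolute constant. For $0<\beta\le1/2$ and small $\eta\ge0$, take
$$f=f_0+\eta g,\qquad g(z)=\frac{\beta^2z^2}{1-\beta^2z^2}.$$
This arises from Equation 2 with $c=1$ and $x=\sigma=0$. The form $Q$ is $\frac13\chi_1^2$ plus two terms with $\lambda=\pm\beta/(2(1\pm\beta))$, $d=0$ and $\delta=\eta/(1\pm\beta)$. Denote the corresponding function $Y$ by $Y_\eta$. Then $Y_0=\operatorname{Im}\zeta$, with $\zeta$ as in Equation 12.

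Fix $t$. Since $\pi/3<\arg\zeta<\pi/2$, the points $z=\zeta(1+u)$ with $|u|\le1/4$ lie in the sector $\pi/4<\arg z<3\pi/4$. In this sector $|g(z)|\le\min(1,|z|^2)$, and
$$|zf_0'(z)|=\frac{3|z|^2}{|(1+z)(1-2z)|}$$
lies between two positive constant multiples of $\min(1,|z|^2)$. Hence the functions
$$F(u)=\frac{f_0(\zeta(1+u))-f_0(\zeta)}{\zeta f_0'(\zeta)}=u+O(u^2),\qquad\Gamma(u)=\frac{g(\zeta(1+u))}{\zeta f_0'(\zeta)}$$
are $O(1)$ on $|u|\le1/4$. By Rouché's theorem, $F+\eta\Gamma$ has a zero $u=-\eta\Gamma(0)+O(\eta^2)$. By Lemma 1, $\zeta(1+u)$ is the point $z(t)$ for $f$. Since $|\zeta|\le(2/\sqrt3)\operatorname{Im}\zeta$, this gives
$$Y_\eta(t)=Y_0(t)-\eta\operatorname{Im}\frac{g(\zeta)}{f_0'(\zeta)}+O\big(\eta^2Y_0(t)\big).$$
The weights are nonnegative, and $\sum A_kY_0(t_k)=O(1)$ by hypothesis. So
$$\sum A_kY_\eta(t_k)=\sum A_kY_0(t_k)+\eta U_N(\beta)+O(\eta^2),$$
where $U_N$ is a real rational function of degree at most $4N$.

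On the imaginary axis $|g|\le1$, so $I(f)=I(f_0)+\eta U(\beta)+O(\eta^2)$. The residues at $-1$ and $-1/\beta$ give
$$U(\beta)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{f_0(z)}g(z)\,dz=\frac{\beta^2}{\sqrt3(1-\beta^2)}-\frac1{2(1-\beta)}\sqrt{\frac{\beta}{\beta+2}}.$$
Apply the hypothesis with $\eta=0$ and with $\eta=\sqrt\varepsilon$, and subtract. We get $|U_N-U|=O(\sqrt\varepsilon)$ on $(0,\frac12]$. Thus $\sqrt{\beta/(\beta+2)}$ is within $O(\sqrt\varepsilon)$ of a rational function of degree at most $4N+3$.

Substitute $\beta=2v^2/(5-v^2)$, so that $\beta/(\beta+2)=v^2/5$. Then $|v|$ is approximated on $[-1,1]$ within $O(\sqrt\varepsilon)$ by a rational function of degree at most $8N+6$. Newman (1964) proved that for $M\ge5$ every rational function of degree at most $M$ has uniform error at least $\frac12e^{-9\sqrt M}$ in this problem. The result follows. ∎

## 5. Applications

### 5.1 Joint Outliers

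In the form used by Dunkl and Ramirez (1999, Section 5.1), Cook's statistic $D_I$ for $r$ deleted cases has a generalized $F$ distribution. Its weights are the canonical leverages. A search over all subsets calls for very small $p$-values. With 1000 observations and $r=4$, the Bonferroni threshold at level $0.05$ is about $1.2\times10^{-12}$. Theorem 3 gives each $p$-value to relative error $10^{-4}$ with 61 terms, however small it is and however close to zero the least leverage may be.

### 5.2 Hotelling's $T^2$ with Misspecified Location and Scale

Let $\mathbf y$ be a $p$-variate normal vector with arbitrary mean and nonsingular covariance $\Sigma$. Let $\mathbf S$ be an independent Wishart matrix with $\nu^*\ge p$ degrees of freedom and scale $\Omega$. Then $\mathbf y'\mathbf S^{-1}\mathbf y$ is distributed as $\mathbf y'\Omega^{-1}\mathbf y$ divided by an independent $\chi^2_{\nu^*-p+1}$. The numerator is a sum of noncentral chi-square variables weighted by the eigenvalues of $\Omega^{-1}\Sigma$. So Theorem 3 gives the power of the test when the mean and the covariance change together, a case that the central Lauricella formula does not cover.

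More generally, it applies to any ratio of Gaussian quadratic forms with positive denominator, since $\mathbf y'A\mathbf y/\mathbf y'B\mathbf y>x$ means $\mathbf y'(A-xB)\mathbf y>0$.

### 5.3 Examples

Table 1 is obtained by evaluating the bound in Equation 19, so it is valid for all parameters. The local bound in Equation 18 may permit stopping sooner.

**Table 1. Guaranteed Relative Error**

| $h$ | $N$ | relative error at most |
|---|---|---|
| $1/2$ | 61 | $10^{-4}$ |
| $1/3$ | 176 | $10^{-8}$ |
| $1/4$ | 346 | $10^{-12}$ |
| $1/5$ | 571 | $10^{-16}$ |

For comparison, take $r=2$, $m_1=m_2=\nu=2$, weights $(1,\alpha)$ and $y=1/2$. The series of Dunkl and Ramirez becomes
$$H_W(\tfrac12)=\sum_{j\ge0}\frac{\alpha}{(1+\alpha)^{j+3}}\big(1-(1-\alpha)^{j+1}\big)=\frac1{2(1+\alpha)}.$$
Their corrected partial sum of order $M$ replaces the last factor by 1 for $j>M$. Its error is exactly $\frac12(1-\alpha)^{M+2}(1+\alpha)^{-M-3}$. For $\alpha=10^{-6}$, an error of $10^{-4}$ requires more than four million terms, against the 61 of Table 1.

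Their series does converge geometrically for fixed parameters, and its terms are cheaper. It can remain the better choice when $y/\alpha_r$ is moderate.

## 6. Conclusion

Both tails and the *pdf* of the generalized $F$ distribution, and the tails of all Gaussian quadratic forms, can be computed to relative error $\varepsilon$ from $O(\log^2(1/\varepsilon))$ positive terms. The constants are explicit and do not depend on the distribution or the argument. The bounds refer to exact arithmetic; rounding error has not been analyzed. For the class (1), the order $\log^2(1/\varepsilon)$ is best possible among positive rules with fixed levels. The proof of this last statement uses terms with zero degrees of freedom, and we have not proved it for positive integer degrees of freedom alone.

## References

Ahmed, M., Ghazal, M., Mahadi, M. and Al-Naffouri, T. Y. (2026a). Quadratic forms in Gaussian random variables: theoretical results and applications. arXiv:2605.09577.

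Ahmed, M., Ghazal, M., Mahadi, M. and Al-Naffouri, T. Y. (2026b). Quadratic forms in Gaussian random variables: computational methods and recent trends. arXiv:2612.44912.

Boyarchenko, S. and Levendorskiĭ, S. (2018). SINH-acceleration: efficient evaluation of probability distributions, option pricing, and Monte-Carlo simulations. arXiv:1808.05295.

Butler, R. W. and Paolella, M. S. (2008). Uniform saddlepoint approximations for ratios of quadratic forms. *Bernoulli* 14, 140–154.

Canonne, C., De, A. and Servedio, R. (2020). Learning from satisfying assignments under continuous distributions. *Proc. SODA 2020*.

Das, A. (2024). New methods to compute the generalized chi-square distribution. arXiv:2404.05062.

Davies, R. B. (1980). The distribution of a linear combination of $\chi^2$ random variables. *Appl. Statist.* 29, 323–333.

de Branges, L. (1985). A proof of the Bieberbach conjecture. *Acta Math.* 154, 137–152.

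Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation.* Springer.

Dunkl, C. F. and Ramirez, D. E. (1999). Computation of the generalized $F$ distribution. arXiv:math/9906095.

Duren, P. L. (1983). *Univalent Functions.* Springer.

Helstrom, C. W. (1983). Comment on Rice (1980). *SIAM J. Sci. Statist. Comput.* 4, 353–356.

Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. *Biometrika* 48, 419–426.

Kume, A., Sei, T. and Wood, A. T. A. (2023). A branch cut approach to the probability density and distribution functions of a linear combination of central and non-central chi-square random variables. arXiv:2305.07434.

Kuonen, D. (1999). Saddlepoint approximations for distributions of quadratic forms in normal variables. *Biometrika* 86, 929–935.

Kwaśnicki, M. (2019). Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.* 24.

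Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

Pedersen, H. L. (2013). Inverses of gamma functions. arXiv:1309.2167.

Rice, S. O. (1980). Distribution of quadratic forms in normal random variables: evaluation by numerical integration. *SIAM J. Sci. Statist. Comput.* 1, 438–448.

Robbins, H. and Pitman, E. J. G. (1949). Application of the method of mixtures to quadratic forms in normal variates. *Ann. Math. Statist.* 20, 552–560.

Ruben, H. (1962). Probability content of regions under spherical normal distributions, IV. *Ann. Math. Statist.* 33, 542–570.

Siegel, A. F. (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika* 66, 381–386.

Smale, S. (1981). The fundamental theorem of algebra and complexity theory. *Bull. Amer. Math. Soc.* 4, 1–36.

Wood, A. T. A., Booth, J. G. and Butler, R. W. (1993). Saddlepoint approximations to the CDF of some statistics with nonnormal limit distributions. *J. Amer. Statist. Assoc.* 88, 680–686.
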